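# A Sharp Threshold for Saddle Points in Stationary Mean-Field Games of Singular Control under Small Knightian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ergodic mean-field game of singular control with entropy-penalized model uncertainty introduced by Ferrari and Tzouanas. We ask whether the robust barrier policy remains optimal when its worst-case measure is held fixed as a prior. We assume smooth dynamics on the half-line with inward drift and linearly vanishing volatility at the origin, a unimodal reward rate, and a small ambiguity level $\epsilon$. The answer depends on one Sturm–Liouville eigenvalue $\mathsf q\in(1,\infty]$ of the risk-neutral model. If $\mathsf q>2$, the policy and the prior form a saddle point. If $\mathsf q<2$, the game against priors has no value, and its minimax gap is of exact order $\epsilon^{2/(2-\mathsf q)}$. Every exponent in $(2,\infty)$ occurs in a family with logistic drift and power profit. Some members of this family have a mean-field equilibrium for $\epsilon=0$, but no equilibrium with a fixed prior for any small $\epsilon>0$.

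**Keywords:** stationary mean-field games; singular control; model uncertainty; minimax gap; two-point motion.

**MSC subject classification:** 49N80, 91A15, 91A16, 93E20, 60J70.

## 1. Introduction

In a stationary mean-field game (MFG), an agent optimizes against an aggregate of the long-run population distribution, and her controlled state must reproduce that aggregate. With one-dimensional singular controls, the optimal policy is typically reflection at a barrier [2]. Ferrari and Tzouanas [6], building on Cohen, Hening and Sun [3], add Knightian uncertainty. Nature changes the probability measure and pays $1/\epsilon$ times the relative entropy. An equilibrium consists of a saddle point $(\xi^*,\mathbb Q^*)$ of this zero-sum game and an aggregate that is consistent under $\mathbb Q^*$.

The Girsanov kernel of $\mathbb Q^*$ has the form $\psi^*(X^{\xi^*}_t)$. The inequality $J(\xi,\mathbb Q^*)\le J(\xi^*,\mathbb Q^*)$ in [6, Definition 2.3] can therefore be read in two ways. In the *feedback* reading, Nature chooses a function of the state, and a deviation to $\xi$ changes the kernel to $\psi^*(X_t^\xi)$. The verification argument of [6] is of this kind. In the *prior* reading, Nature chooses the measure $\mathbb Q^*$, which stays the same when the agent deviates.

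Only the second reading says that the robust agent acts as a Bayesian with belief $\mathbb Q^*$ about the noise. This is a standard justification of robust decision rules [7]. It is a natural requirement here, since the population is also aggregated under $\mathbb Q^*$. We determine, for small $\epsilon$, how far the results of [6] extend to the prior reading. Our negative results do not concern the feedback reading.

### 1.1. Our Results

We assume that the drift $b$ and the volatility $\sigma$ are $C^2$, with $b(0)>0$ and $\sigma(0)=0<\sigma'(0)$. We keep the concave profit and the unimodality condition of [6]. Assumptions 2.1 and 2.2 give the details.

The dynamics and the risk-neutral barrier determine a number $\mathsf q\in(1,\infty]$. Let $\underline\lambda$ and $\overline\lambda$ be the lower and upper values of the game against priors. Theorem 3.1 shows that, for small $\epsilon>0$,
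$$
\overline\lambda-\underline\lambda\ 
\begin{cases}
=0,\text{ and }(\xi^*,\mathbb Q^*)\text{ is a saddle point},&\mathsf q>2,\\
=O(\epsilon^n)\text{ for every }n,&\mathsf q=2,\\
\asymp\epsilon^{2/(2-\mathsf q)},&\mathsf q<2.
\end{cases}
$$
The lower bound holds against every bounded adapted kernel, and the upper bound holds against every admissible control. When $\mathsf q<2$, a private coin toss between two barriers guarantees more than any nonrandomized policy.

Informally, moving the barrier by $h$ costs about $h^2$. It also separates the agent's state from the state that drives Nature's kernel, which earns about $\epsilon$ times the mean square separation. If $\mathsf q>2$, this mean square is of order $h^2$, and the cost dominates. If $\mathsf q<2$, rare excursions amplify the separation to order one, and the mean square is of order $h^{\mathsf q}$. Maximizing $\epsilon h^{\mathsf q}-h^2$ gives the exponent.

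For the MFG with a competitive interaction, a risk-neutral equilibrium persists under small ambiguity if $\mathsf q>2$, and has no equilibrium near it if $\mathsf q<2$ (Theorem 4.1). The affine benchmark of [6] has $\mathsf q=\infty$. In contrast, a logistic family attains every $\mathsf q\in(1,\infty]$. Some of its members have no equilibrium at all in the prior reading for small $\epsilon>0$ (Theorem 5.1).

### 1.2. Related Literature

The barrier solution of the max-min problem is due to [3, 6]. We rederive it for small $\epsilon$ because we need uniform estimates. Representing a fixed worst-case prior through a second copy of the state is an idea of Hansen, Sargent, Turmuhambetova and Williams [7]. Delarue and Lavigne [4, 5] obtain open-loop saddle points for entropy-penalized problems and MFGs, on a finite horizon with linear dynamics and convex costs. Our positive result does not need linear dynamics, but it does need small $\epsilon$.

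Sîrbu [11] shows that open-loop and feedback adversaries give the same *lower* value in finite-horizon Markovian problems. Games of control against control can lack a value, as an example of Buckdahn shows; see [9, Example 2.1]. That randomization can hedge ambiguity goes back to Raiffa [10]. We know of no earlier threshold or rate for the minimax gap as the ambiguity vanishes.

Our test functions multiply a power of the distance between two trajectories by an eigenfunction of the linearized flow. This device comes from Baxendale and Stroock [1], and $\mathsf q$ is an analogue of Kesten's tail exponent [8]. Here the device has to accommodate reflection, arbitrary singular controls and arbitrary priors.

### 1.3. Organization of the Paper

Section 2 states the model. Section 3 proves the threshold and the rate, and Section 4 applies them to the MFG. Section 5 contains the examples, and Section 6 lists open questions. Two facts about singular differential equations are proved in Appendix A.

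## 2. Problem Formulation

### 2.1. Probabilistic setting

Let $W$ be a Brownian motion under $\mathbb P$, with its augmented filtration. The state follows
$$
dX^\xi_t=b(X^\xi_t)\,dt+\sigma(X^\xi_t)\,dW_t-d\xi_t,\qquad X^\xi_{0-}=x_0>0.
$$
A control $\xi$ is *admissible* if it is adapted, nondecreasing and right-continuous, with $\xi_{0-}=0$ and $X^\xi\ge0$.

**Assumption 2.1.** We have $b,\sigma\in C^2([0,\infty))$, $b(0)>0$, $\sigma(0)=0<\sigma'(0)$, and $\sigma>0$ on $(0,\infty)$. The drift has polynomial growth, and $b^++\sigma$ has at most linear growth.

A *prior* $\mathbb Q$ is given by a bounded progressively measurable kernel $\psi$ through
$$
\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_T}=\exp\Big(\int_0^T\psi_t\,dW_t-\frac12\int_0^T\psi_t^2\,dt\Big),\qquad T<\infty .
$$
Only these finite-horizon measures are used. Under $\mathbb Q$ the drift is $b+\sigma\psi_t$. The state has all moments on bounded time intervals, and $\mathbb E^{\mathbb Q}\xi_T<\infty$. We write $\xi^a$ for the control that reflects the state downward at $a>0$.

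### 2.2. The ergodic mean-field game

The mean-field parameter $\theta$ lies in a compact interval $\Theta\subset(0,\infty]$. Given a profit $\pi$ and a marginal reward $c$, put
$$
\ell^\epsilon(x,\theta)=b(x)c(x)+\pi(x,\theta)+\tfrac12\sigma^2(x)\big(c'(x)-\epsilon c^2(x)\big).
$$

**Assumption 2.2.**

1. The function $c\in C^2([0,\infty))$ is positive, and $c,c'$ are bounded.
2. The function $\pi\ge0$ is continuous on $[0,\infty)\times\Theta$, and nondecreasing and concave in $x$. Its derivative $\pi_x$ is continuous on $(0,\infty)\times\Theta$.
3. For each $\theta\in\Theta$ and $\epsilon\in[0,1]$ there is $\hat x>0$ with $\ell^\epsilon_x>0$ on $(0,\hat x)$ and $\ell^\epsilon_x<0$ on $(\hat x,\infty)$. Also $\ell^0(x,\theta)\to-\infty$ as $x\to\infty$, uniformly in $\theta$.

As in [6], a jump contributes $\int_{X_t}^{X_{t-}}g(y)\,dy$ to $\int g(X)\circ d\xi$. The payoff is $J=\liminf_{T\to\infty}J_T/T$, where
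$$
J_T(\xi,\mathbb Q)=\mathbb E^{\mathbb Q}\Big[\int_0^T\Big(\pi(X^\xi_t,\theta)+\frac{\psi_t^2}{2\epsilon}\Big)dt+\int_{[0,T]} c(X^\xi)\circ d\xi\Big].
$$
For $\epsilon=0$ we take $\mathbb Q=\mathbb P$ and omit the penalty. Set
$$
\underline\lambda=\sup_\xi\inf_{\mathbb Q}J(\xi,\mathbb Q),\qquad \overline\lambda=\inf_{\mathbb Q}\sup_\xi J(\xi,\mathbb Q).
$$
Let $f,F:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing.

**Definition 2.1.** A triple $(\hat\xi,\hat{\mathbb Q},\theta)$ is an *equilibrium* if the following hold.

1. At the parameter $\theta$, we have $J(\xi,\hat{\mathbb Q})\le J(\hat\xi,\hat{\mathbb Q})\le J(\hat\xi,\mathbb Q)$ for all admissible $\xi$ and all priors $\mathbb Q$.
2. Under $\hat{\mathbb Q}$, the process $X^{\hat\xi}$ has a stationary distribution $\nu$ with $\theta=F(\int f\,d\nu)$.

Condition 1 forces $\overline\lambda=\underline\lambda$.

**Remark 2.1.** The kernels in [6] are bounded locally Lipschitz functions of a controlled state. Our results also hold for this smaller class of priors. Every prior that we select belongs to it, and every bound that concerns all priors is proved for the larger class.

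## 3. The Value of the Ergodic Zero-Sum Game

Assumptions 2.1 and 2.2 are in force, and we usually suppress $\theta$. Constants $C$ do not depend on $\epsilon$, on $\theta$ in the compact set considered, on the horizon, the control, the prior, or the parameter $h$ used below. The words "small $\epsilon$" and the symbols $O$ and $\asymp$ carry the same uniformity. Put
$$
Lu=\tfrac12\sigma^2u''+bu',\qquad \rho(x)=\exp\int_1^x\frac{2b}{\sigma^2},\qquad m=\frac{2\rho}{\sigma^2},\qquad Kg(x)=\frac1{\rho(x)}\int_0^xg\,m .
$$
For large $R$, let $\mathcal D$ be the space of $u\in C^1([0,R])\cap C^2((0,R])$ such that $\sigma^2u''\to0$ at the origin. Its norm is $\|u\|=\sup(|u|+|u'|+\sigma^2|u''|)$. For $u\in\mathcal D$, the equation $Lu=g$ means $u'=Kg$.

Itô's formula applies to these functions and to the combinations of them used below. To see this, translate the state variables by $\iota>0$ and let $\iota\downarrow0$.

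### 3.1. The barrier solution

**Proposition 3.1.** *For small $\epsilon\ge0$ there are $\beta=\beta_\epsilon(\theta)>0$ and $V\in C^1([0,\infty))\cap C^2((0,\infty))$, with $V(0)=0$, such that the following hold. Write*
$$
\lambda=\ell^\epsilon(\beta),\quad z=V'-c,\quad w=\sigma V',\quad r=(\lambda-\ell^\epsilon)\mathbf 1_{(\beta,\infty)},\quad j(x)=(x-\beta)^+\wedge1 .
$$

1. *$LV-\frac\epsilon2w^2+\pi=\lambda-r$.*
2. *$z(x)\asymp((\beta-x)^+)^2$ and $r\ge j/C$.*
3. *$|\beta_\epsilon-\beta_0|\le C\epsilon$, and $\beta$ and $V'$ depend continuously on $(\epsilon,\theta)$.*
4. *$|w'|\le C$ on $(0,R]$, and $w'\ge1/C$ on a fixed interval $(0,x_1]$.*

*Proof.* **Step 1: The case $\epsilon=0$.** The function
$$
G(a)=\int_0^a\big(\ell^0(a)-\ell^0\big)m=\int_0^a\ell^0_x(y)\Big(\int_0^ym\Big)dy \tag{3.1}
$$
first increases and then decreases to $-\infty$. It has one positive zero $\beta_0$. This zero is simple and continuous in $\theta$, and $\ell^0_x(\beta_0)<0$.

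With $\lambda=\ell^0(\beta_0)$, the function $\lambda-\ell^0$ has $m$-integral zero on $(0,\beta_0)$. By unimodality, it is positive at $0$ and changes sign once in this interval. Hence $K(\lambda-\ell^0)>0$ on $[0,\beta_0)$.

**Step 2: Perturbation.** We use the Cole–Hopf transformation, as in [3, 6]. For a free parameter $\lambda$, let $u\in\mathcal D$ solve $Lu=\epsilon(\pi-\lambda)u$ with $u(0)=1$. The Picard series of Lemma A.1 is analytic in $(\epsilon,\lambda)$, with coefficients continuous in $\theta$. For small $\epsilon$ and bounded $\lambda$ we have $u>0$. The function $\phi=K((\lambda-\pi)u)/u$ then satisfies
$$
\tfrac12\sigma^2\phi'+b\phi-\tfrac\epsilon2\sigma^2\phi^2=\lambda-\pi .
$$
At $\epsilon=0$ we have $\phi-c=K(\lambda-\ell^0)$. There, the conditions $\lambda=\ell^\epsilon(\beta)$ and $\phi(\beta)=c(\beta)$ reduce to $G(\beta)=0$. The implicit function theorem gives a solution $\beta_\epsilon$, uniformly over $\Theta$. Set $V'=\phi$ on $[0,\beta]$ and $V'=c$ beyond $\beta$. This gives claims 1 and 3.

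On $(0,\beta]$ we have
$$
\tfrac12\sigma^2z'+\big(b-\tfrac\epsilon2\sigma^2(2c+z)\big)z=\lambda-\ell^\epsilon .
$$
Thus $z'(\beta)=0$ and $\frac12\sigma^2z''(\beta-)=-\ell^\epsilon_x(\beta)\ge1/C$. The bound on $z$ follows near $\beta$ from the joint continuity of $z''$, and elsewhere from Step 1. The bound on $r$ holds because $\ell^\epsilon_x\le-1/C$ near $\beta$ and $\ell^\epsilon$ decreases afterwards.

Finally, $w'=\sigma'\phi+\sigma\phi'$ and $\phi\ge c$ on $(0,\beta)$. Claim 4 follows from Lemma A.2. ∎

From now on, $R$ is fixed so that $R\ge\beta+2$ and
$$
r-\tfrac\epsilon2w^2=\lambda-\ell^0\ge2\quad\text{on }[R,\infty). \tag{3.2}
$$
Let $\xi^*=\xi^\beta$ and $Y=X^{\xi^*}$. Let $\mathbb Q^*$ be the prior with kernel $-\epsilon w(Y_t)$. For a time interval $I$, define the excess payoff
$$
B_I(\xi,\mathbb Q)=\mathbb E^{\mathbb Q}\Big[\int_I\Big(\frac{(\psi_t+\epsilon w(X^\xi_t))^2}{2\epsilon}-r(X^\xi_t)\Big)dt-\int_Iz(X^\xi)\circ d\xi\Big].
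$$

**Lemma 3.1.** *For small $\epsilon>0$, every control and every prior satisfy*
$$
J_T(\xi,\mathbb Q)=\lambda T+V(x_0)-\mathbb E^{\mathbb Q}V(X^\xi_T)+B_{[0,T]}(\xi,\mathbb Q). \tag{3.3}
$$
*Moreover, $\underline\lambda=\lambda=J(\xi^*,\mathbb Q^*)\le J(\xi^*,\mathbb Q)$ for every prior $\mathbb Q$.*

*Proof.* For (3.3), apply Itô's formula to $V(X^\xi)$ and complete the square using Proposition 3.1(1). For $\xi=\xi^*$, the terms in $r$ and $z$ vanish and $V(Y)$ is bounded. Hence $J(\xi^*,\mathbb Q)\ge\lambda$, with equality at $\mathbb Q^*$.

Given any $\xi$, use the kernel $-\epsilon(\gamma w)(X^\xi_t)$. Here $\gamma$ is a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on $[0,R]$. Then $B_{[0,T]}\le0$ by (3.2). Since $V\ge0$, we get $J\le\lambda$. ∎

The same computation without the square shows that $\xi^{\beta_0}$ is optimal when $\epsilon=0$.

### 3.2. The critical exponent

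For $q\ge1$, define
$$
L_qu=\tfrac12\sigma^2u''+(b+q\sigma\sigma')u'+\big(qb'+\tfrac12q(q-1)\sigma'^2\big)u .
$$
This is the operator associated with $u\mapsto\mathbb E[(\partial_xX^0_t)^q\,u(X^0_t)]$, where $X^0$ is the uncontrolled flow. Differentiation gives
$$
(L+qk)(\sigma^qu)=\sigma^qL_qu,\qquad k:=b'-\frac{b\sigma'}{\sigma}-\frac12\sigma\sigma''. \tag{3.4}
$$
Let $\chi_q\in\mathcal D$ solve $L_q\chi_q=0$ with $\chi_q(0)=1$. It depends continuously on $q$ by Lemma A.1. Its zeros are simple, by uniqueness for the equation away from the origin.

**Definition 3.1.** With $\inf\emptyset=\infty$, set
$$
q^*(a)=\inf\{q\ge1:\chi_q\text{ has a zero in }(0,a]\},\qquad \mathsf q(\theta)=q^*(\beta_0(\theta)).
$$

We will use the Wronskian identity
$$
\big(\sigma^{2p}\rho\,(\chi_pu'-\chi_p'u)\big)'=\sigma^{2p}m\,\chi_p\,L_pu . \tag{3.5}
$$

**Lemma 3.2.** *The map $q^*:(0,\infty)\to(1,\infty]$ is continuous. If $q=q^*(a)<\infty$, then $\chi_q>0$ on $[0,a)$ and $\chi_q(a)=0$. In this case $\chi_p$ changes sign in $(0,a)$ for every $p>q$.*

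*Proof.* Since $L_1u=(\frac12\sigma^2u'+bu)'$, we have $\chi_1=b(0)K1>0$. Hence $q^*>1$.

Suppose $q=q^*(a)<\infty$. By continuity in $q$, the function $\chi_q$ is nonnegative on $[0,a]$ and has a zero there. Since zeros are simple, the only one is $a$.

Let $p>q$, $t=p/q$, $g=\sigma^q\chi_q$ and $u=\chi_q^t$. By (3.4),
$$
\sigma^pL_pu=\tfrac12t(t-1)\sigma^2g^{t-2}g'^2\ge0\quad\text{on }(0,a),
$$
and this is not identically zero. The Wronskian in (3.5) vanishes at both $0$ and $a$. So $\chi_p$ cannot be positive throughout $(0,a)$.

Consequently, $q^*(a)>p$ exactly when $\chi_p>0$ on $[0,a]$. Likewise, $q^*(a)<p$ exactly when $\chi_p$ takes a negative value in $(0,a)$. Both conditions are open, which proves continuity. ∎

Let $\Theta'\subset\Theta$ be compact. We consider two cases.

- **(A)** The number $q\in(1,2]$ is fixed, and $q<\mathsf q(\theta)$ on $\Theta'$.
- **(B)** We have $\mathsf q<2$ on $\Theta'$, and we take $q=\mathsf q(\theta)$.

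In case (B), $q$ stays in a compact subset of $(1,2)$. Whenever $q<2$, we write $h_\epsilon=\epsilon^{1/(2-q)}$, so that $\epsilon h_\epsilon^q=h_\epsilon^2$.

**Lemma 3.3.** *In either case, for $\theta\in\Theta'$ and small $\epsilon$, there are $\chi,\zeta\in\mathcal D$ with $\|\chi\|+\|\zeta\|\le C$ such that, on $[0,\beta]$, we have $\chi\asymp\beta-x$, $|\zeta|\le C\chi$, and*
$$
\text{(A)}\quad L_q\chi\le-1,\ \ \zeta=0;\qquad\qquad \text{(B)}\quad |L_q\chi|\le C\epsilon,\ \ L_2\zeta\le-1 .
$$

*Proof.* **Step 1.** For $p\ge1$ with $p\ne q^*(a)$, we find $u_p\in\mathcal D$ with $L_pu_p\le-2$ and $u_p(a)=0$.

If $\chi_p(a)\ne0$, solve $L_pu=-2$ and subtract a multiple of $\chi_p$. If $\chi_p(a)=0$, then $p>q^*(a)$, so $\chi_p$ changes sign in $(0,a)$. Choose a continuous $g\ge2$ with $\int_0^ag\chi_p\sigma^{2p}m=0$. By (3.5), any solution in $\mathcal D$ of $L_pu=-g$ vanishes at $a$.

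If $p<q^*(a)$, then (3.5) also gives $(u_p/\chi_p)'<0$ on $(0,a]$. Hence $u_p\asymp a-x$.

**Step 2.** For $s$ near $1$ we have $s\sigma(x)/\sigma(sx)=1+O(|s-1|)$. The lower-order coefficients of $L_p$ are locally Lipschitz. Working on a slightly larger interval, we obtain
$$
\big|L_p[u(s\,\cdot)](x)-(L_pu)(sx)\big|\le C|s-1|\,\|u\| .
$$
In case (B), take $\chi(x)=\chi_q(x\beta_0/\beta)$ and use $|\beta-\beta_0|\le C\epsilon$. The bounds are uniform by compactness and Lemma 3.2.

For $\chi$ in case (A) and $\zeta$ in case (B), rescale $u_q$ and $u_2$, respectively, so that they vanish at $\beta$. Each base point $a$ works for all nearby $\beta$, and finitely many base points cover $\beta_0(\Theta')$. ∎

### 3.3. Two states driven by the same noise

Let $\mathcal A^\psi$ be the generator of two uncontrolled states $(x,y)$ with the same Brownian motion and the same kernel value $\psi$. Put $D=|x-y|$. Let $\bar b$ and $\bar\sigma$ be the difference quotients of $b$ and $\sigma$ between $x$ and $y$. If $s$ is one of the two coordinates, then off the diagonal
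$$
\mathcal A^\psi[\Phi(D)g(s)]=\Phi\,(Lg+\psi\sigma g')+D\Phi'\big((\bar b+\psi\bar\sigma)g+\bar\sigma\sigma g'\big)+\tfrac12D^2\Phi''\bar\sigma^2g, \tag{3.6}
$$
with $g$ and $\sigma$ evaluated at $s$. On $[0,R]^2$ we have $\bar b=b'(s)+O(D)$ and $\bar\sigma=\sigma'(s)+O(D)$. In particular,
$$
\mathcal A^\psi[D^qg(s)]=D^q\Big(L_qg(s)+O\big((D+|\psi|)(|g(s)|+|g'(s)|)\big)\Big). \tag{3.7}
$$

The first estimate shows that no prior can hold two nearby barriers to the payoff $\lambda$.

**Proposition 3.2.** *In case (B) there are constants $a,a_1>0$ with the following property. Let $\epsilon>0$ be small and $h=ah_\epsilon$. Start the policies $\xi^\beta$ and $\xi^{\beta-h}$ at time $t$ from a common $\mathcal F_t$-measurable point in $[0,\beta]$. Then, for every prior $\mathbb Q$ and $I=[t,t+T)$,*
$$
B_I(\xi^\beta,\mathbb Q)+B_I(\xi^{\beta-h},\mathbb Q)\ge4a_1h_\epsilon^2T-C .
$$

*Proof.* Shift time so that $t=0$. Let $Y$ and $X$ be reflected at $\beta$ and $\beta-h$, respectively. By comparison, $D=Y-X\ge0$. Put
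$$
\eta=\psi+\epsilon w(Y),\qquad\Delta=w(X)-w(Y),
$$
and note that $|\psi|\le|\eta|+C\epsilon$. Expectations are under $\mathbb Q$, and time integrals are over $[0,T]$.

**Step 1: The amount of reflection.** Let $H'=K1$, so that $LH=1$ and $H'\asymp1$. For $v\in\{\beta,\beta-h\}$, Itô's formula gives
$$
H'(v)\,\mathbb E\xi^v_T=T+\mathbb E\int\psi\,(\sigma H')(X^{\xi^v})+O(1).
$$
For small $\epsilon$ we have $|\psi\sigma H'|\le\frac12+C\eta^2$. Therefore
$$
\mathbb E\xi^\beta_T\ge\frac TC-C\Big(1+\mathbb E\int\eta^2\Big),\qquad \mathbb E\xi^{\beta-h}_T\le C\Big(1+T+\mathbb E\int\eta^2\Big). \tag{3.8}
$$

**Step 2: The states separate.** Let $U=D^q\chi(Y)$, with $\chi$ from Lemma 3.3. Itô's formula is justified by first replacing $D^q$ with $(D+\iota)^q$. Since $q>1$ and $\epsilon D^q\le D^2+h_\epsilon^2$, equation (3.7) gives
$$
\mathcal A^\psi U\ge-CD^q(\epsilon+D+|\eta|)\ge-C(D^2+\eta^2+h_\epsilon^2).
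$$
Pushing $X$ down does not decrease $U$. When $Y$ is pushed, we have $Y=\beta$ and $D\ge h$. Since $\chi(\beta)=0$, each unit of this push increases $U$ by $D^q|\chi'(\beta)|\ge h^q/C$. As $U$ is bounded, (3.8) yields
$$
h^qT\le C\Big(1+h_\epsilon^2T+\mathbb E\int(D^2+\eta^2)\Big). \tag{3.9}
$$

**Step 3: The function $w$ detects the separation.** Let $U=D^2(e^{n(\beta-Y)}-1)$ with $n\ge1$. Neither reflection decreases $U$. By (3.7),
$$
\mathcal A^\psi U\ge D^2e^{n(\beta-Y)}\big(\tfrac12\sigma^2(Y)n^2-Cn(1+|\psi|)\big),
$$
with $C$ independent of $n$. Fix $n$ so large that the right side is at least $D^2$ whenever $Y\ge x_1$ and $|\psi|\le1$.

If $Y<x_1$, both states lie in $[0,x_1]$, and $D\le C|\Delta|$ by Proposition 3.1(4). If $|\psi|>1$, then $|\psi|\le4\eta^2$. In all cases, $\mathcal A^\psi U\ge D^2-C(\Delta^2+\eta^2)$. Hence
$$
\mathbb E\int D^2\le C\Big(1+\mathbb E\int(\Delta^2+\eta^2)\Big).
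$$
Together with (3.9), this gives
$$
\mathbb E\int(\Delta^2+\eta^2)\ge(h^q/C-Ch_\epsilon^2)T-C. \tag{3.10}
$$

**Step 4: The payoff.** The function $r$ vanishes along both states, and $z\le Ch^2$ wherever either control acts. Also,
$$
\eta^2+(\eta+\epsilon\Delta)^2\ge\tfrac13(\eta^2+\epsilon^2\Delta^2).
$$
By (3.8), the sum of the two excess payoffs is at least
$$
\Big(\frac1{6\epsilon}-Ch^2\Big)\mathbb E\int\eta^2+\frac\epsilon6\,\mathbb E\int\Delta^2-Ch^2(1+T).
$$
The first coefficient exceeds $\epsilon/6$. With $h=ah_\epsilon$ and (3.10), the sum is therefore at least
$$
\big(a^q/C-Ca^2-C\epsilon\big)h_\epsilon^2T-C .
$$
Since $q$ is bounded away from $2$, it suffices to choose first $a$ and then $\epsilon$ small. ∎

The second estimate bounds the separation that an arbitrary control can create. It is stated in terms of the regret
$$
\mathcal R_T=\mathbb E^{\mathbb Q^*}\Big[\int_0^Tj(X^\xi_t)\,dt+\int_{[0,T]}((\beta-X^\xi)^+)^2\circ d\xi\Big].
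$$

**Proposition 3.3.** *In case (A) or (B), there is $D_0>0$ such that the following holds for small $\epsilon>0$. Let $0<h\le D_0$, with $h\ge h_\epsilon$ in case (B). Put $\omega=h^q$ if $q<2$, and $\omega=0$ if $q=2$. Then every admissible control satisfies*
$$
\mathbb E^{\mathbb Q^*}\int_0^T(|X^\xi_t-Y_t|\wedge1)^2dt\le C\omega T+Ch^{q-2}(1+\mathcal R_T).
$$

*Proof.* Here $|\psi|\le C\epsilon$. We first construct a bounded function $U$ on $[0,\infty)\times[0,\beta]$ such that
$$
\mathcal A^\psi U\le-(D\wedge1)^2/C+C\omega+Cj(x) \tag{3.11}
$$
and
$$
-U_x\le Ch^{q-2}((\beta-x)^+)^2,\qquad -U_y(x,\beta)\le Ch^{q-2}j(x)^2. \tag{3.12}
$$

**Step 1: Near the diagonal.** Let $\Phi(D)=(D^2+h^2)^{q/2}-h^q$. For $D,h\le D_0\le\frac12$, direct computation gives
$$
\Phi\le D^q,\qquad(2D_0)^{q-2}D\le\Phi'\le2h^{q-2}D,
$$
$$
|D\Phi'-q\Phi|+|D^2\Phi''-q(q-1)\Phi|\le C\omega .
$$
With $s=x\wedge y$, define
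$$
U^0(x,y)=u(D,s):=\Phi(D)\big(\chi(s)+D\big)+D^2\zeta(s).
$$
This function is $C^2$ across the diagonal, because the terms with a kink there vanish to third order. By (3.6),
$$
\mathcal A^\psi U^0\le\Phi\,L_q\chi+D^2L_2\zeta+C(D+\epsilon)\Phi+C\omega ,
$$
where we used $D^2\le2\Phi$.

In case (A), the first term absorbs the third when $D_0$ and $\epsilon$ are small. In case (B), the right side is at most $-D^2+CD^{q+1}+C\epsilon D^q+C\omega$. Young's inequality gives $C\epsilon D^q\le\frac14D^2+C'h_\epsilon^2$, and $h_\epsilon^2\le\omega$. In both cases, for small $D_0$,
$$
\mathcal A^\psi U^0\le-\tfrac14D^2+C\omega\qquad(D\le D_0).
$$

In case (B), decrease $D_0$ so that $(2D_0)^{q-2}\chi\ge2|\zeta|$. In case (A) this is automatic. Then $u_D\ge(D\Phi)'\ge0$, and
$$
\tfrac12D^3\le u\le CD^q,\qquad u_D\le Ch^{q-2}D(\beta-s+D),\qquad|u_s|\le Ch^{q-2}D^2 .
$$
These bounds imply (3.12) for $U^0$:

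- If $x>y$, then $U^0_x=u_D\ge0$. At $y=\beta$ we have $s=\beta$, $D=j(x)$ and $-U^0_y=u_D-u_s$.
- If $x<y$, then $U^0_y=u_D\ge0$. Also $-U^0_x=u_D-u_s$, with $s=x$ and $D\le\beta-x$.

**Step 2: Away from the diagonal.** Let $\Gamma'=K(R-\cdot)>0$ on $[0,R]$. Extend $\Gamma$ to be $C^2$, nondecreasing and eventually constant. Put
$$
U^1=1+|\Gamma(x)-\Gamma(y)|.
$$
For $x\le R$ and $x\ne y$ we have $\mathcal A^\psi U^1=-D+O(\epsilon)$. For $x>R$ we have $\mathcal A^\psi U^1\le C$ and $j(x)=1$. Hence, for any fixed $D_1\in(0,1)$ and small $\epsilon$,
$$
\mathcal A^\psi U^1\le-\tfrac12D_1+Cj(x)\qquad(D\ge D_1).
$$
On this region $U^1$ also satisfies (3.12). Its first derivatives are bounded. If $x>y$, then $U^1_x\ge0$, and $j(x)\ge D_1$ when $y=\beta$. If $x<y$, then $U^1_y\ge0$ and $\beta-x\ge D_1$.

**Step 3: Gluing.** Choose $A$ so that $AU^0\ge\sup U^1+1$ for $D\in[D_0/2,D_0]$. Then choose $D_1<D_0/2$ so that $AU^0\le\frac14$ for $D\le D_1$. By Step 1, neither choice depends on $h$.

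Let $\varphi$ be smooth and convex, with $\varphi(t)=|t|$ for $|t|\ge\frac12$. The function $M(u,v)=\frac12(u+v-\varphi(u-v))$ is concave, and its partial derivatives are nonnegative with sum $1$. Set
$$
U=M(AU^0,U^1)\ \text{ for }D\le D_0,\qquad U=U^1\ \text{ for }D>D_0 .
$$
Then $U=AU^0$ for $D\le D_1$, and $U=U^1$ for $D\ge D_0/2$. In between, concavity gives
$$
\mathcal A^\psi U\le AM_u\,\mathcal A^\psi U^0+M_v\,\mathcal A^\psi U^1 .
$$
The first derivatives combine with the same weights. This proves (3.11) and (3.12).

**Step 4: The reflection of $Y$.** Let $\tau$ be smooth and nondecreasing, equal to $x-\beta$ for $x\le\beta+1$, and constant for $x\ge\beta+2$. The bounded $C^2$ function $N=((\tau(x)+y-\beta)^+)^3$ satisfies
$$
N_x\ge0,\qquad N_y(x,\beta)\ge3j(x)^2,\qquad\mathcal A^\psi N\le C\tau(x)^+\le Cj(x).
$$
For a large constant $C_1$, the function $\tilde U=U+C_1h^{q-2}N$ therefore has $\tilde U_y(x,\beta)\ge0$.

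Apply Itô's formula to $\tilde U(X^\xi,Y)$, starting after the initial jumps. The reflection of $Y$ contributes a nonpositive term. The control term and the drift terms involving $j$ contribute at most $Ch^{q-2}\mathcal R_T$ in expectation. Since $|\tilde U|\le Ch^{q-2}$, the claim follows from (3.11). ∎

### 3.4. The threshold and the rate

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\Theta'\subset\Theta$ be compact. The following statements hold for every initial state.*

1. *If $\mathsf q>2$ on $\Theta'$, there is $\epsilon_0>0$ such that $(\xi^*,\mathbb Q^*)$ is a saddle point for all $\theta\in\Theta'$ and $0<\epsilon\le\epsilon_0$.*
2. *If $\mathsf q<2$ on $\Theta'$, there are $\epsilon_0,C>0$ such that, for all $\theta\in\Theta'$ and $0<\epsilon\le\epsilon_0$,*
$$
C^{-1}\epsilon^{2/(2-\mathsf q(\theta))}\le\overline\lambda-\underline\lambda\le\sup_\xi J(\xi,\mathbb Q^*)-\underline\lambda\le C\epsilon^{2/(2-\mathsf q(\theta))}.
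$$
3. *If $\mathsf q(\theta)=2$, then $\overline\lambda-\underline\lambda=O(\epsilon^n)$ as $\epsilon\downarrow0$, for every $n$.*

*Proof.* **Step 1: Upper bounds.** For $x\ge0$, $y\in[0,\beta]$ and small $\epsilon$,
$$
\tfrac\epsilon2(w(x)-w(y))^2-r(x)\le C\epsilon(D\wedge1)^2-j(x)/C .
$$
For $x\le R$ this follows from Proposition 3.1. For $x>R$ the left side is at most $-1$, by (3.2) and $w\ge0$.

Combining this with (3.3), the lower bound on $z$ and Proposition 3.3 gives
$$
J_T(\xi,\mathbb Q^*)\le(\lambda+C\epsilon\omega)T+V(x_0)+C\epsilon h^{q-2}(1+\mathcal R_T)-\mathcal R_T/C .
$$
For claim 1, use case (A) with $q=2$. For small $\epsilon$ the coefficient of $\mathcal R_T$ is negative, so $J(\xi,\mathbb Q^*)\le\lambda$. Lemma 3.1 supplies the other saddle inequality.

For $q<2$, take $h=A_1h_\epsilon$. Then $\epsilon h^{q-2}=A_1^{q-2}$, so the coefficient of $\mathcal R_T$ is negative for a large constant $A_1$. Also $h\le D_0$ for small $\epsilon$. Hence $J(\xi,\mathbb Q^*)\le\lambda+Ch_\epsilon^2$ for every $\xi$. Case (B) gives the upper bound in claim 2. Case (A), with $q$ arbitrarily close to $2$, gives claim 3.

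**Step 2: Lower bound.** Assume case (B). Because the payoff is a $\liminf$, we apply Proposition 3.2 on consecutive blocks. Choose $T_0=T_0(\epsilon)$ so that its lower bound is at least $2a_1h_\epsilon^2T_0$.

Fix a prior $\mathbb Q$. If $x_0>\beta$, first jump to $\beta$, which adds nothing to the excess payoff. On each block $[nT_0,(n+1)T_0)$, start the two barrier policies from the current state and use the one with the larger excess payoff. These excess payoffs are numbers, so the sequence of barriers is deterministic. The resulting control $\xi$ is admissible.

Each complete block contributes at least $a_1h_\epsilon^2T_0$. An incomplete block contributes at least a constant independent of $n$, by (3.8) and the boundedness of $\psi$. The state stays in $[0,\beta]$. Thus (3.3) gives $J(\xi,\mathbb Q)\ge\lambda+a_1h_\epsilon^2$. Since $\mathbb Q$ was arbitrary, the lower bound follows. ∎

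**Remark 3.1.** If $\mathsf q<2$, Proposition 3.2 also gives, for small $\epsilon>0$ and every prior,
$$
\liminf_{T\to\infty}\frac{J_T(\xi^\beta,\mathbb Q)+J_T(\xi^{\beta-ah_\epsilon},\mathbb Q)}{2T}\ge\underline\lambda+2a_1\epsilon^{2/(2-\mathsf q)} .
$$
So one fair coin, which Nature can neither observe nor distort, recovers a fixed fraction of the gap.

## 4. Mean-Field Equilibrium

Under $\mathbb Q^*$, the process $Y$ is a reflected diffusion with drift $b-\epsilon\sigma^2V'$. Its stationary distribution $\nu^{\theta,\epsilon}$ has density proportional to $e^{-2\epsilon V}m$ on $(0,\beta)$. As in [6], put
$$
\mathcal T^\epsilon\theta=F\Big(\int f\,d\nu^{\theta,\epsilon}\Big).
$$
A fixed point of $\mathcal T^0$ gives a risk-neutral equilibrium.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\pi_x$ be nonincreasing in $\theta$. Let $\theta^0$ be a fixed point of $\mathcal T^0$ in the interior of $\Theta$.*

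1. *If $\mathsf q(\theta^0)>2$, then for all small $\epsilon>0$ there is an equilibrium in the sense of Definition 2.1. Its parameter $\theta^\epsilon$ can be chosen so that $\theta^\epsilon\to\theta^0$.*
2. *If $\mathsf q(\theta^0)<2$, then a fixed neighbourhood of $\theta^0$ contains no equilibrium parameter for any small $\epsilon>0$.*

*Proof.* By Lemma 3.2, $\mathsf q-2$ has constant sign on a compact neighbourhood $\Theta'$ of $\theta^0$. Claim 2 follows from Theorem 3.1(2), since an equilibrium requires $\overline\lambda=\underline\lambda$.

By (3.1), $G$ is nonincreasing in $\theta$. Hence so are $\beta_0$ and $\mathcal T^0$. Thus $\mathcal T^0\theta-\theta$ changes sign strictly at $\theta^0$. By Proposition 3.1(3), $\mathcal T^\epsilon\theta$ is jointly continuous. The intermediate value theorem gives fixed points $\theta^\epsilon\to\theta^0$, and Theorem 3.1(1) gives the saddle property at these points. ∎

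## 5. A Case Study: Logistic Growth with Immigration

The exponent can be estimated directly from the function $k$ in (3.4).

**Lemma 5.1.** *If $k\le0$ on $(0,a]$, then $q^*(a)=\infty$. If $q\ge1$ and some $g\in C^1_c((0,a))$ satisfies*
$$
\int\rho\,g'^2<q\int k\,g^2m, \tag{5.1}
$$
*then $q^*(a)\le q$.*

*Proof.* Let $g_q=\sigma^q\chi_q$. By (3.4), $(\rho g_q')'=-qkg_qm$, and $\rho g_q'\to0$ at the origin. If $k\le0$, then $g_q$ is nondecreasing as long as it is positive. So it has no zero in $(0,a]$.

If $q<q^*(a)$, then $g_q>0$ on $(0,a]$. For $g=g_q\gamma$, integration by parts gives
$$
\int\rho\,g'^2-q\int kg^2m=\int\rho\,g_q^2\,\gamma'^2\ge0. \tag{5.2}
$$
This excludes (5.1). ∎

**Remark 5.1.** The benchmark of [6, Section 5] has $b=\kappa-\alpha x$ and volatility proportional to $x$. Then $k=-\kappa/x$, so $\mathsf q=\infty$. Its map $\mathcal T^0$ is positive, continuous and nonincreasing on $(0,\infty)$, and so has a fixed point. By Theorem 4.1, the benchmark has an equilibrium in the prior reading for all small $\epsilon$.

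Now fix $\delta\in(0,1)$. For $\kappa\in(0,1]$, consider
$$
\begin{gathered}
b(x)=\kappa+x-\kappa x^2,\qquad\sigma(x)=\frac{x}{\sqrt{x+\kappa}},\qquad c=1,\\
\pi(x,\theta)=x^\delta\theta^{-(1+\delta)},\qquad f(x)=x^\delta,\qquad F(y)=1+y^{1/\delta}.
\end{gathered} \tag{5.3}
$$
This describes a harvested stock with logistic growth and immigration. Its volatility is close to $\sqrt x$ when $x\gg\kappa$.

Every equilibrium parameter is at least $1$, so we take $\Theta=[1,\infty]$ with $\pi(\cdot,\infty)=0$. The function $\sigma^2=x-\kappa+\kappa^2/(x+\kappa)$ is convex and has zero slope at the origin. Hence $\ell^\epsilon$ is strictly concave with an interior maximum, for all $\theta\in\Theta$ and $\epsilon\ge0$. Assumptions 2.1 and 2.2 follow.

The model also satisfies Assumptions 2.1–2.4, 3.1 and 4.1 of [6], with the Lipschitz condition in $\theta$ imposed on the range of $F$. The benchmark of [6] likewise satisfies that condition only away from $\theta=0$.

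**Theorem 5.1.** *Consider the model (5.3).*

1. *For each fixed $\theta\ge1$, the exponent $\mathsf q(\theta)$ takes every value in $(1,\infty]$ as $\kappa$ ranges over $(0,1]$. Hence, for every $\alpha>2$, some $\kappa$ gives $\overline\lambda-\underline\lambda\asymp\epsilon^\alpha$ as $\epsilon\downarrow0$.*
2. *For every sufficiently small $\kappa$, the risk-neutral MFG has an equilibrium. However, there is $\epsilon_0>0$ such that no equilibrium in the sense of Definition 2.1 exists for $0<\epsilon\le\epsilon_0$.*

*Proof.* **Step 1: The case $\kappa=1$.** A computation gives
$$
k(x)=\frac12-\kappa x-\frac\kappa x-\frac{\kappa x^2}{2(x+\kappa)}+\frac{x(x+4\kappa)}{8(x+\kappa)^3}.
$$
For $\kappa=1$ we have $k\le\frac12-2+\frac12<0$. Thus $\mathsf q=\infty$.

**Step 2: Small $\kappa$.** As $\kappa\downarrow0$, locally uniformly on $(0,\infty)$,
$$
k\to\frac12+\frac1{8x},\qquad\rho\to e^{2x-2},\qquad m\to\frac2xe^{2x-2}.
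$$
For these limiting coefficients, $g_1=\sqrt x\,e^{-2x}$ solves $(\rho g_1')'+kg_1m=0$. For $g=g_1\gamma$ with $\gamma\in C^1_c((0,\infty))$, the identity in (5.2) becomes
$$
\int\rho\,g'^2-\int kg^2m=e^{-2}\int xe^{-2x}\gamma'^2\,dx .
$$
Keep $\gamma=1$ on $[1,2]$. The right side can be made arbitrarily small by using a logarithmic cutoff near $0$ and a cutoff of unit length far to the right. Meanwhile $\int kg^2m\ge\int_1^2kg_1^2m>0$.

So for each $q>1$, some $g$ satisfies (5.1) for the limiting coefficients. The same $g$ works for all small $\kappa$. Since $\ell^0$ increases on $(0,1/(2\kappa))$, we have $\beta_0(\theta)>1/(2\kappa)$ for every $\theta\in\Theta$. Hence $(0,\beta_0(\theta))$ contains the support of $g$ for small $\kappa$. By Lemma 5.1,
$$
\sup_{\theta\in\Theta}\mathsf q(\theta)\to1\qquad\text{as }\kappa\downarrow0 .
$$

**Step 3: Conclusion.** The simple zero $\beta_0$ of $G$ is continuous in $\kappa\in(0,1]$. So is $\chi_q$, by Lemma A.1. The open conditions in the proof of Lemma 3.2 then show that $\mathsf q$ is continuous in $\kappa$. Claim 1 follows from Steps 1 and 2 and Theorem 3.1(2).

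The map $\mathcal T^0:[1,\infty]\to(1,\infty)$ is continuous, so it has a fixed point. For small $\kappa$, we have $\mathsf q<2$ on all of $\Theta$. Theorem 3.1(2) with $\Theta'=\Theta$ then excludes a saddle point at every possible equilibrium parameter. This proves claim 2. ∎

## 6. Outlook

Under Assumptions 2.1 and 2.2 and for small ambiguity, the saddle point of [6] extends to fixed priors when $\mathsf q>2$ and fails to extend when $\mathsf q<2$. At $\mathsf q=2$ we have shown that the gap is smaller than every power of $\epsilon$, but have not decided whether it vanishes. We have not identified the leading constant for $\mathsf q<2$. Large $\epsilon$ and dynamics with $b(0)=0$ are also outside our analysis.

Remark 3.1 suggests looking for equilibria in randomized controls when $\mathsf q<2$, so that identical agents use different barriers. Their existence is left open.

## Appendix A. Some Technical Results

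**Lemma A.1.** *Let $q\ge0$ and $v,g\in C([0,R])$. For each value of $u(0)$, the equation*
$$
\tfrac12\sigma^2u''+(b+q\sigma\sigma')u'+vu=g
$$
*has a unique solution in $\mathcal D$. It satisfies $\|u\|\le C(|u(0)|+\sup|g|)$, uniformly for bounded $q$ and $v$. In particular, $\chi_q$ is continuous in $q$, and also in $\kappa$ for the model (5.3).*

*Proof.* Put $b_q=b+q\sigma\sigma'$, $\rho_q=\sigma^{2q}\rho$ and
$$
K_qg(x)=\frac1{\rho_q(x)}\int_0^x\frac{2\rho_q}{\sigma^2}\,g .
$$
Near the origin we have $b_q\ge b(0)/2$, $\rho_q(0+)=0$ and $2\rho_q/\sigma^2=\rho_q'/b_q$. There, $K_qg(x)$ is the mean of $g/b_q$ under the probability measure $d\rho_q/\rho_q(x)$ on $(0,x)$. Hence $K_qg$ is continuous on $[0,R]$, with
$$
K_qg(0)=g(0)/b(0),\qquad|K_qg(x)|\le C\sup_{[0,x]}|g| .
$$
The equation is equivalent to $u(x)=u(0)+\int_0^xK_q(g-vu)$. Picard iteration converges with factorial bounds, which gives existence, uniqueness and the estimates for $u$ and $u'$. The equation itself then bounds $\sigma^2u''$ and shows that it vanishes at $0$.

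The difference of the solutions for two nearby parameters solves one of the two equations, with zero initial value. Its right side is bounded by $C$ times the parameter difference times the norm of the other solution. For $\kappa$, this uses that the ratio of the two volatilities is $1+O(|\kappa-\kappa'|)$. The estimate then gives continuity. ∎

**Lemma A.2.** *The function $\phi$ in the proof of Proposition 3.1 satisfies $\sigma(x)\phi'(x)\to0$ as $x\downarrow0$, uniformly in $\theta\in\Theta$ and small $\epsilon$.*

*Proof.* We have $\phi=Kg$ with $g=\lambda-\pi+\frac\epsilon2\sigma^2\phi^2$, and $\phi$ is uniformly bounded. For small $x$ and $0<y<x$, concavity of $\pi$ gives
$$
\Big|\frac gb(x)-\frac gb(y)\Big|\le Cx^2+C(x-y)\Big(1+\frac{\pi(x)-\pi(0)}x\Big).
$$
Also $\rho(y)/\rho(x)\le e^{-(x-y)/(Cx^2)}$. So the mean of $x-y$ under $d\rho/\rho(x)$ is at most $Cx^2$. By the averaging formula in the proof of Lemma A.1,
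$$
\tfrac12\sigma^2|\phi'|=|g-b\phi|\le Cx^2+Cx\big(\pi(x)-\pi(0)\big).
$$
Divide by $\sigma(x)\asymp x$ and use the uniform continuity of $\pi$ on $[0,1]\times\Theta$. ∎
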